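# A Short Proof of Additive Error Guarantees for Weighted Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted low rank approximation asks for a low rank matrix close to a given matrix $A$, when each entry carries its own weight. Bhaskara, Ruwanpathirana and Wijewardena showed that, for arbitrary weights, one can efficiently match any rank $k$ target of bounded Frobenius norm up to a small additive error, using a somewhat larger rank. We prove their theorem in a few lines. The weighted error of the truncated SVD of any matrix $X$ is at most an explicit convex function of $X$, and this function is small at the target. It therefore suffices to minimize the function and truncate. A separate argument of the same type gives their $\ell_p$ guarantees for every fixed $p>2$, with a rank linear in $k$ and $1/\epsilon$.

## 1 Introduction

The singular value decomposition gives the best low rank approximation of a matrix when all entries count equally. In the weighted problem we are given $A\in\mathbb{R}^{d\times n}$ and weights $W\in[0,1]^{d\times n}$, and we look for a low rank matrix $L$ with a small value of

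$$Cost(L):=\sum_{i,j}W_{ij}(A_{ij}-L_{ij})^2 .$$

This problem is NP-hard [Gillis and Glineur, 2011]. However, [Bhaskara et al., 2021] proved that it has an efficient bi-criteria approximation with additive error, provided the target matrix is not much larger than $A$ in Frobenius norm. Their proof follows a greedy algorithm column by column. It separates good columns from bad ones, bounds the progress on each good column, averages these bounds, and counts iterations in dyadic phases.

The shortest earlier route to the theorem that we know uses greedy methods for smooth convex objectives. One can apply Theorem 1 of [Shalev-Shwartz et al., 2011], or the Frank–Wolfe method on a nuclear norm ball [Hazan, 2008, Jaggi and Sulovský, 2010]. Either one implies Theorem 1 below, even with $1/\epsilon$ in place of $1/\epsilon^2$. In these methods the rank is the number of iterations, so the work lies in the convergence proof. That proof needs a descent estimate for rank-one steps, a comparison between the top singular value of the gradient and the optimality gap, and the solution of a recurrence.

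For entrywise $\ell_p$ error with $p>2$, [Bhaskara et al., 2021] combine the greedy argument with an approximation algorithm for the $p\mapsto2$ operator norm. [Woodruff and Yasuda, 2023] keep this argument and improve its dependence on $k$ through a better decomposition of the target. For uniform weights, even $p$ and fixed $k$, [Anderson et al., 2026] give an approximation scheme that does not increase the rank.

**Goals.** We want a proof in which the bounds on rank and error come from a single inequality, valid for every matrix, with no greedy process to analyze.

### 1.1 Our results

Our main contribution is a new proof of Theorem 1 of [Bhaskara et al., 2021]. As in that paper, the algorithm knows $k\geq 1$, $\Lambda$ and $\epsilon>0$. It does not know $L$ or $\Gamma$.

**Theorem 1.** *Let $L$ have rank at most $k$, with $Cost(L)\le\Gamma$ and $\|L\|_F^2\le\Lambda\|A\|_F^2$. A deterministic polynomial time algorithm finds a matrix $L'$ of rank at most $16k\Lambda/\epsilon^2$ such that*

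$$Cost(L')\le\Gamma+\epsilon\|A\|_F^2 .$$

The idea is to work with $\sqrt{Cost}$, which obeys the triangle inequality. The loss from truncating an SVD can then be charged to a multiple of the nuclear norm, which is convex. The optimization that remains has no rank constraint, and any method may be used to solve it.

*Remark.* The ingredients are classical. The bound on the tail of a sorted sequence in Lemma 4 is usually attributed to Stechkin. Our convex function is a weighted form of the square-root estimator of [Gaïffas and Klopp, 2011], which builds on [Belloni et al., 2011]. Gaïffas and Klopp use it to handle an unknown noise level, and their Lemma 4 shows that a minimizer of $\|A-X\|_F+\lambda\|X\|_*$ has rank at most $1/\lambda^2$. What we add is the use of such a function as an upper bound on the weighted truncation error, and the resulting proof of Theorem 1.

Relaxing and then rounding also gives the other two theorems of [Bhaskara et al., 2021]. Write $Cost_p(L)=\sum_{i,j}W_{ij}|A_{ij}-L_{ij}|^p$ and $\|X\|_{F_p}^p=\sum_{i,j}|X_{ij}|^p$.

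**Theorem 2.** *Fix $p\ge2$. Let $L$ have rank at most $k$, with $Cost_p(L)\le\Gamma$ and $\|L\|_{F_p}^p\le\Lambda\|A\|_{F_p}^p$. A randomized algorithm finds, in expected polynomial time, a matrix $L'$ of rank at most $\lceil12p^4k\Lambda^{2/p}/\epsilon\rceil$ such that $Cost_p(L')\le\Gamma+\epsilon\|A\|_{F_p}^p$.*

**Theorem 3.** *Fix $p\ge2$, and let $\mathrm{OPT}_k$ be the minimum of $\|A-L\|_{F_p}^p$ over matrices of rank at most $k$. In expected polynomial time one can find $L'$ of rank at most $\lceil48p^4k/\epsilon\rceil$ with $\|A-L'\|_{F_p}^p\le\mathrm{OPT}_k+\epsilon\|A\|_{F_p}^p$.*

*Remark.* The original version of Theorem 2 has rank $O(pk^2\Lambda^{2/p}/\epsilon^{1+2/p})$. Its proof absorbs a factor $p2^{p+2}$ from Lemma 11 of that paper into the $O(\cdot)$, so we compare the bounds for fixed $p$. Ours then has a better dependence on both $k$ and $\epsilon$. At $p=2$ it matches the rank $O(k\Lambda/\epsilon)$ given by Frank–Wolfe.

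### 1.2 Notation and overview

Let $\|X\|_W=(\sum_{i,j}W_{ij}X_{ij}^2)^{1/2}$. This is a seminorm, with $\|X\|_W\le\|X\|_F$ and $Cost(X)=\|A-X\|_W^2$. Given an SVD $X=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, the nuclear norm is $\|X\|_*=\sum_i\sigma_i$. For real $r>0$, the truncation $X_r=\sum_{i\le r}\sigma_iu_iv_i^T$ has rank at most $r$. We assume $A\ne0$ and $\Lambda>0$, since otherwise $L=0$ and we can output $0$.

Section 2 contains the entire proof of Theorem 1. Section 3 is independent of it and proves Theorems 2 and 3.

## 2 Algorithm for squared error

**Outline.** We bound the error of $X_r$ by the convex function

$$\Phi(X):=\|A-X\|_W+\frac{\|X\|_*}{\sqrt r},$$

and then compare a near-minimizer of $\Phi$ with the target $L$.

**Lemma 4.** *Every matrix $X$ satisfies $\|A-X_r\|_W\le\Phi(X)$.*

*Proof.* For $i>r$ we have $\sigma_i\le\|X\|_*/i\le\|X\|_*/r$. Hence

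$$\|X-X_r\|_W^2\le\|X-X_r\|_F^2=\sum_{i>r}\sigma_i^2\le\frac{\|X\|_*^2}{r},$$

and the triangle inequality gives the claim. □

### 2.1 Algorithm and analysis

Scale $A$ so that $\|A\|_F=1$, and set $r=16k\Lambda/\epsilon^2$.

> **Algorithm 1** Minimize and truncate
>
> 1. Find $X$ with $\Phi(X)\le\min\{\Phi(Y):\|Y\|_F^2\le\Lambda\}+\epsilon/4$.
> 2. Return as $L'$ whichever of $X_r$ and $0$ has the smaller cost.

*Proof of Theorem 1.* The algorithm consists of one convex minimization (see Section 2.2) and one SVD, and its output has rank at most $r$. By Cauchy–Schwarz, $\|L\|_*\le\sqrt k\,\|L\|_F\le\sqrt{k\Lambda}$. So by Lemma 4, the error $\rho=\|A-L'\|_W$ satisfies

$$\rho\le\Phi(X)\le\Phi(L)+\frac\epsilon4\le\sqrt\Gamma+\sqrt{\frac{k\Lambda}{r}}+\frac\epsilon4=\sqrt\Gamma+\frac\epsilon2 .$$

Also $\rho\le\|A\|_W\le1$. Therefore $Cost(L')-\Gamma=\rho^2-\Gamma\le2\rho(\rho-\sqrt\Gamma)\le\epsilon$. □

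### 2.2 Running time

Step 1 minimizes an explicit Lipschitz convex function to additive accuracy, which any general purpose convex solver can do. For a concrete bound, we check that the textbook subgradient method needs only $4m$ SVDs, where $m=\min\{d,n\}$.

We may assume $r<m$, since otherwise $A$ itself is a valid output. At a matrix with compact SVD $Y=U\Sigma V^T$, a subgradient of $\Phi$ is

$$\frac{W\circ(Y-A)}{\|Y-A\|_W}+\frac{UV^T}{\sqrt r}.$$

Here $\circ$ is the entrywise product, and the first term is read as $0$ if its denominator vanishes. This subgradient has Frobenius norm at most $1+\sqrt{m/r}\le G:=2\sqrt{m/r}$. Subgradient steps of size $\eta$ from $Y^{(0)}=0$ satisfy, for every $Y$,

$$2\eta\big(\Phi(Y^{(t)})-\Phi(Y)\big)\le\|Y^{(t)}-Y\|_F^2-\|Y^{(t+1)}-Y\|_F^2+\eta^2G^2 .$$

Sum this over $0\le t<T=4m$, with $\eta=\sqrt{\Lambda/T}/G$. Whenever $\|Y\|_F^2\le\Lambda$, the best iterate has value at most $\Phi(Y)+G\sqrt{\Lambda/T}$. Since $G\sqrt{\Lambda/T}=\sqrt{\Lambda/r}\le\epsilon/4$, this is the accuracy required in Step 1.

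## 3 Extension to $\ell_p$ error

For $\ell_p$ error we replace the nuclear norm by a bound on the lengths of vectors in a factorization, and we replace truncation by random projection. Factorization norms and random projections were combined in this way for approximate rank by [Lee and Shraibman, 2009]. Averaging unbiased rank-one samples is Maurey's method [Pisier, 1981].

In this section $|x|$ is the Euclidean length of a vector, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ for a random variable $\xi$.

### 3.1 Factoring the target

We use the basis of [Lewis, 1978], and include its short derivation. Let $L_j$ denote the $j$th column of $L$.

**Lemma 5.** *Let $p\ge2$, and let $L$ have rank $k\ge1$. There are $x_i,y_j\in\mathbb R^k$ with $L_{ij}=\langle x_i,y_j\rangle$, $\sum_i|x_i|^p=1$, and $|y_j|\le\sqrt k\,\|L_j\|_p$ for all $j$.*

*Proof.* Write $L_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^k$. The $u_i$ span $\mathbb R^k$, so the $k\times k$ matrices $T$ with $\sum_i|Tu_i|^p=1$ form a compact set. Choose one with the largest determinant, which is positive. Put $x_i=Tu_i$ and $y_j=(T^{-1})^Tv_j$.

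On matrices of positive determinant, the scale-invariant function $S\mapsto\log\det S-\frac kp\log\sum_i|Sx_i|^p$ is maximized at $S=I$. Its gradient vanishes there, which means that $k\sum_i|x_i|^{p-2}x_ix_i^T=I$. By Hölder's inequality,

$$|y_j|^2=k\sum_i|x_i|^{p-2}L_{ij}^2\le k\Big(\sum_i|x_i|^p\Big)^{1-2/p}\|L_j\|_p^2=k\|L_j\|_p^2 .\qquad\square$$

### 3.2 Single entry analysis

The next lemma is the standard smoothness inequality for $L_q$ (see [Pinelis, 1994, Rio, 2009]).

**Lemma 6.** *Let $q\ge2$. Let $\xi,\zeta$ be independent random variables taking finitely many values, with $\mathbb E\zeta=0$. Then $\|\xi+\zeta\|_q^2\le\|\xi\|_q^2+(q-1)\|\zeta\|_q^2$.*

*Proof.* The case $\xi\equiv0$ is clear. Otherwise $z=\xi+t\zeta$ is never identically zero, because $\mathbb E[z\xi]=\mathbb E\xi^2>0$. Thus $\varphi(t)=\|z\|_q^2$ is twice continuously differentiable. Independence gives $\varphi'(0)=0$, and Hölder's inequality gives

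$$\varphi''(t)=2(q-1)\frac{\mathbb E[|z|^{q-2}\zeta^2]}{\|z\|_q^{q-2}}-2(q-2)\frac{(\mathbb E[|z|^{q-2}z\zeta])^2}{\|z\|_q^{2q-2}}\le2(q-1)\|\zeta\|_q^2 .$$

Now apply Taylor's theorem on $[0,1]$. □

**Lemma 7.** *Let $a\in\mathbb R$ and $x,y\in\mathbb R^N$, and let $g_1,\dots,g_r$ be independent and uniform in $\{\pm1\}^N$. Then*

$$\Big\|a-\frac1r\sum_{s=1}^r\langle g_s,x\rangle\langle g_s,y\rangle\Big\|_p^2\le(a-\langle x,y\rangle)^2+\frac{4p^3}{r}|x|^2|y|^2 .$$

*Proof.* Applying Lemma 6 one coordinate at a time gives $\|\langle g_s,x\rangle\|_{2p}^2\le(2p-1)|x|^2$, and likewise for $y$. The variables $\zeta_s=\langle x,y\rangle-\langle g_s,x\rangle\langle g_s,y\rangle$ are independent and have mean zero. By the triangle and Cauchy–Schwarz inequalities, $\|\zeta_s\|_p\le2p|x||y|$. Start from the constant $a-\langle x,y\rangle$ and add the terms $\zeta_s/r$ one at a time. By Lemma 6, each raises the squared norm by at most $4p^3|x|^2|y|^2/r^2$. □

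### 3.3 Algorithm and analysis

Scale so that $\|A\|_{F_p}=1$. We may assume $\epsilon<1$, since otherwise $0$ is a valid output. Set $\tau=\sqrt k\,\Lambda^{1/p}$ and $r=\lceil12p^4\tau^2/\epsilon\rceil$. Consider the following program over vectors $x_i,y_j\in\mathbb R^{d+n}$:

$$\min\ \sum_{i,j}W_{ij}\,|A_{ij}-\langle x_i,y_j\rangle|^p\quad\text{subject to}\quad\sum_i|x_i|^p\le1,\quad\sum_j|y_j|^p\le\tau^p.\tag{1}$$

Since $p\ge2$, this is a convex program in the positive semidefinite Gram matrix of the vectors $x_i$ and $y_j/\tau$. Its feasible region lies in a ball of radius $d+n$, and contains a ball of inverse polynomial radius around $I/(2(d+n))$. The ellipsoid method therefore finds a feasible point within $\delta$ of the optimum, in time polynomial in the input size and $\log(1/\delta)$ [Grötschel et al., 1988].

> **Algorithm 2** Minimize and project
>
> 1. Solve (1) to within $\epsilon/3$. If the objective value exceeds $1$, replace all the vectors by $0$. Let $c$ be the resulting objective value.
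> 2. Draw independent uniform $g_1,\dots,g_r\in\{\pm1\}^{d+n}$, and set $L'_{ij}=\frac1r\sum_s\langle g_s,x_i\rangle\langle g_s,y_j\rangle$.
> 3. Return $L'$ if $Cost_p(L')\le c+2\epsilon/3$. Otherwise go back to Step 2.

*Proof of Theorem 2.* By Lemma 5 (or trivially, if $L=0$), the target gives a feasible point of (1). Hence $c\le\min\{1,\Gamma+\epsilon/3\}$. So any output has cost at most $\Gamma+\epsilon$, and its rank is at most $r$ by construction.

It remains to bound the number of trials. Apply Lemma 7 to every entry, and then the triangle inequality in the $W$-weighted $\ell_{p/2}$ seminorm:

$$\big(\mathbb E\,Cost_p(L')\big)^{2/p}\le c^{2/p}+\frac{4p^3}{r}\Big(\sum_{i,j}W_{ij}|x_i|^p|y_j|^p\Big)^{2/p}\le c^{2/p}+\frac{4p^3\tau^2}{r}\le c^{2/p}+\frac{\epsilon}{3p}.$$

Because $t\mapsto t^{p/2}$ is convex and $c\le1$,

$$\mathbb E\,Cost_p(L')-c\le\Big(1+\frac\epsilon{3p}\Big)^{p/2}-1\le e^{\epsilon/6}-1\le\frac\epsilon3 .$$

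By Markov's inequality, a trial fails with probability at most $\frac{c+\epsilon/3}{c+2\epsilon/3}\le1-\frac\epsilon5$. The expected number of trials is thus at most $5/\epsilon$. □

### 3.4 Uniform weights

*Proof of Theorem 3.* An optimal $L$ is at least as close to $A$ as the zero matrix is, so $\|L\|_{F_p}\le2\|A\|_{F_p}$. Apply Theorem 2 with all weights equal to $1$, $\Gamma=\mathrm{OPT}_k$ and $\Lambda=2^p$. This is the same deduction as in [Bhaskara et al., 2021]. □

## 4 Conclusion

The additive guarantee for weighted low rank approximation follows from a convex upper bound on the error of a truncated SVD. The weights enter only through the inequality $\|\cdot\|_W\le\|\cdot\|_F$, and smoothness of the objective is not used. Greedy methods need only a top singular vector in each step and may be faster on large inputs, but the theorem does not depend on their analysis.
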